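# The Cost of Timing: Tight Completeness Thresholds for Timed Automata and an MITL Fragment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded model checking finds a witness only when the bound is large enough. For timed automata, the known sufficient bound is proportional to the number of clock regions, which grows with the factorial of the number of clocks. We prove that this bound is tight up to a factor polynomial in the number of clocks and the largest constant. We also determine how it improves when clocks are tested in one direction only.

Consider $n$ clocks, at least two of which may be tested both ways, and constants at most $c$. Let $m$ be the number of clocks tested from above or the number tested from below, whichever is smaller. The worst-case bound is then $(c(m+1))^n$, up to factors $2^{O(n)}$ and factors polynomial in $c$ and the size of the automaton. Corresponding bounds hold for model checking $\mathrm{MITL}_{0,\infty}$. Under the strong exponential time hypothesis, no algorithm improves the exponent. Finally, for automata without strict constraints, the factorial is needed in dense time but not in super-dense time.

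## I. Introduction

Timed automata [1] are a standard model of real-time systems, and bounded model checking (BMC) is a standard way of finding errors in them. BMC asks a solver for a witness with at most $k$ steps. A negative answer proves correctness only once $k$ has reached the *completeness threshold* [14]. The size of this threshold thus decides how far BMC is from being a decision procedure.

Kindermann, Junttila and Niemelä [12] give a BMC encoding of the logic $\mathrm{MITL}_{0,\infty}$ over super-dense time that uses one clock per timed operator. Their threshold, like the one for automata in [13], is proportional to the number of clock regions. They point out that it is very large, and they measure experimentally what timing adds to the cost of verification. For $n$ clocks and constants up to $c$ there are $n!\,c^n2^{O(n)}$ regions. The factor $n!$, which counts the orderings of the fractional parts, has no counterpart for LTL. It is natural to suspect that a better abstraction or a better algorithm could remove it.

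In this paper, we show that it cannot be removed, and we identify what it depends on. We count *reduced regions*, which ignore the order of neighbouring clocks that are tested in the same single direction. Their number gives an upper bound on the threshold. Conversely, with two additional clocks, an automaton of size polynomial in $n$ and $c$ can be forced to pass through *every* reduced region with clock values below $c$ before it reaches its goal.

For $\mathrm{MITL}_{0,\infty}$, the cost of timing turns out to be governed by the rarer of the two kinds of timed operators, deadlines and minimum delays. If one kind occurs only a bounded number of times, and the system's clocks and all constants are bounded too, then model checking takes time $2^{O(|\varphi|)}|\mathcal A|^{O(1)}$, as for LTL [15]. Without the restriction on operators, time $2^{o(|\varphi|\log|\varphi|)}|\mathcal A|^{O(1)}$ is impossible under the exponential time hypothesis. This holds even for systems without clocks and with time bounds 0 and 1. Our bounds on witness lengths are unconditional.

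Reachability for timed automata is PSPACE-complete [1], also with small constants [7] or with two clocks [8]. So is $\mathrm{MITL}_{0,\infty}$ [2], for which a recent procedure again relies on regions [6]. These hardness results do not account for the factorial, and to our knowledge no matching lower bound was known.

Treating lower and upper bounds separately goes back to Behrmann et al. [4]. Herbreteau, Srivathsan and Walukiewicz [10] showed that only the order between clocks tested in opposite directions matters. Our upper bound essentially counts the resulting classes, so the main contribution is the converse. Its proof uses the periodic resetting of clocks from [1], the checksum of Berger codes [5], and reverse search [3]. Lower bounds of the form $2^{\Omega(n\log n)}$ for other problems are studied in [16].

## II. Timed Automata

We use the model of [12]. A timed automaton $\mathcal A$ has a finite set $Q$ of locations with invariants, an initial location, clocks, and edges with guards and resets. Guards and invariants are conjunctions of constraints $x\bowtie k$ with $k\in\mathbb N$. Throughout, $c\ge1$ bounds the constants and $|\mathcal A|$ is the size of $\mathcal A$. The automaton is *closed* if it uses neither $<$ nor $>$.

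A run starts with all clocks at zero and alternates between delays and edges. Delays may be zero, so time is *super-dense*. A run is *dense* if no two edges are taken at the same time.

Some edges are accepting. A *witness* is a non-zeno run that takes accepting edges infinitely often. If there is a witness, the *threshold* of $\mathcal A$ is the least $|\alpha\beta|$ such that $\alpha\beta^\omega$ is the edge sequence of a witness.

In a *goal automaton*, the only accepting edge is an unguarded loop on a location $\mathit{goal}$, which has no invariant and no other outgoing edge. The threshold of such an automaton is at least the number of edges needed to reach $\mathit{goal}$.

Each clock has one of three *kinds*:

- an *upper* clock occurs only in constraints $x<k$ and $x\le k$;
- a *lower* clock occurs only in constraints $x>k$ and $x\ge k$;
- a *two-sided* clock is unrestricted.

An automaton has *profile* $(u,l,b)$ if its clocks can be divided into $u$ upper, $l$ lower and $b$ two-sided ones. We write
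$$n=u+l+b,\qquad m=\min(u,l)+b .$$

## III. Reduced Regions

We next define the abstraction whose size determines the threshold. All proofs are given in the appendix.

### A. Definition and Counting

We add to the clocks an *origin* $0$, which is two-sided and has value zero. An *order* is a partition of the clocks and the origin into a sequence of non-empty blocks, with the origin in the first block.

A valuation defines an order by sorting the clocks by fractional part. Clocks above $c$ are treated as having the value $c+1$. The *region* of the valuation consists of this order and the integer parts. Valuations in the same region are time-abstract bisimilar [1].

A block is *pure* if all its members are upper or all are lower, and *mixed* otherwise. An order or region is *reduced* if no two consecutive blocks are pure of the same kind. Its *reduction* is obtained by merging such blocks. Let $\rho(u,l,b)$ be the number of reduced orders. There are at most $(c+2)^n\rho(u,l,b)$ reduced regions, and exactly $c^n\rho(u,l,b)$ of them lie in $[0,c)^n$.

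**Example 1.** Let $x_1,x_2$ be upper and $x_3$ lower. The order $\{0\}\{x_1\}\{x_2\}\{x_3\}$ reduces to $\{0\}\{x_1,x_2\}\{x_3\}$, whereas $\{0\}\{x_1\}\{x_3\}\{x_2\}$ is already reduced. If all clocks are two-sided, every order is reduced.

Two clocks are *comparable* unless both are upper or both are lower. We number the clocks $1,\dots,n$ as follows. The two-sided ones come first. Then, while both one-sided kinds remain, a clock of the more numerous kind alternates with one of the other kind. The remaining clocks come last.

Let $J_i$ be the set of clocks $j$ with $1\le j<i$ that are comparable with $i$. The $i$-th *digit* of $v\in[0,c)^n$ is
$$d_i(v)=(|J_i|+1)\lfloor v_i\rfloor+|\{j\in J_i:\operatorname{fract}(v_j)<\operatorname{fract}(v_i)\}| .$$
It lies in $\{0,\dots,r_i-1\}$, where $r_i=c(|J_i|+1)$.

Call a valuation *generic* if its fractional parts are non-zero and pairwise distinct. Given generic $v_1,\dots,v_{i-1}$, every value of $d_i$ is attained by some choice of $v_i$ that keeps the valuation generic.

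**Lemma 1.**

1. Two orders have the same reduction iff they agree on the relative position of every comparable pair, including pairs with the origin.
2. $(c(m+1)/e)^n\le\prod_i r_i\le c^n\rho(u,l,b)\le(2c(m+1))^n$.
3. The number of all regions of $n$ clocks is at most $e^2c^n\rho(0,0,n)$.

### B. Bounded Model Checking with Reduced Regions

**Lemma 2.** Valid states with the same location whose regions have the same reduction simulate each other, in the time-abstract sense and with the same edges.

**Theorem 3.** If $\mathcal A$ has profile $(u,l,b)$ and has a witness, then its threshold is at most
$$|Q|\,(c+2)^{n+1}\rho(u,l+1,b)\ \le\ |Q|\,(12c(m+1))^{n+1}.$$
The existence of a witness can be decided within this bound times a polynomial in $|\mathcal A|$ and $c$.

To use the theorem in BMC, one unrolls the edges as usual, but lets the solver replace the valuation after each edge by any valuation with the same reduced region. The loop is closed by the same relation, and the extra clock in the proof excludes zeno loops. By Lemma 1, the relation involves only integer parts and comparable pairs.

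## IV. Clocks as Memory

We now show that an automaton can store, read and modify an arbitrary reduced region. The difficulty is that a one-sided clock cannot be forced to keep its value.

### A. Programs

Fix a profile and $n$ *timers* of the corresponding kinds, with values $v\in[0,c)^n$. The origin is timer $0$. A pair $(i,j)$ of distinct timers is *visible* if $i$ is not lower and $j$ is not upper. The *table* of $v$ has, for each visible pair, the entry
$$T_{ij}(v)=\lfloor v_i-v_j\rfloor+\lceil v_i-v_j\rceil .$$

The entries involving the origin give the integer parts and tell which values are integers. The other entries then give the order of the fractional parts of comparable timers. By Lemma 1, the table and the reduced region determine each other.

A *program* is a finite directed graph with an initial and an accepting node. Each arc carries an instruction $\mathit{read}(i,j)=k$ or $\mathit{set}(i)$. An *execution* is a path from the initial node, with a valuation at each position, such that:

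- $\mathit{read}(i,j)=k$ requires $T_{ij}=k$ and leaves the table unchanged;
- $\mathit{set}(i)$ leaves all entries not involving $i$ unchanged.

An execution is *faithful* if initially $v_1\le\dots\le v_n$, reads do not change the valuation, and $\mathit{set}(i)$ changes only $v_i$.

We describe programs as algorithms with a constant number of variables, each of range polynomial in $n$ and $c$. Such an algorithm is a program of polynomial size.

### B. Rounds and Events

The automaton $\mathcal A_P$ for a program $P$ has a clock $x_i$ for each timer, of the same kind, and two further clocks $z$ and $y$.

Time is divided into *rounds* of length $c$. All locations except $\mathit{goal}$ have the invariant $z\le c$. An edge with guard $z=c$ resets $z$, ends one round and begins the next. This edge is the *event* of timer $0$.

An event of timer $i\ge1$ is an edge with guard $z<c$ that resets $x_i$. The value $v_i$ of the timer in a round is the value of $z$ at its event. In the first round, the events of $1,\dots,n$ occur in this order. Later events have the additional guard
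$$x_i\le c,\qquad x_i\ge c\qquad\text{or}\qquad x_i=c,$$
according to whether $i$ is upper, lower or two-sided.

A timer can be *released* between two rounds. This means that the additional guard is omitted at its event in the second round. In both of these rounds the timer is *singled out*: the locations record its event and allow exactly one. At most one timer is singled out in a round.

The other timers may have events in any order. The automaton only counts their events, separately for each kind. It ends the round only if each count equals the number of timers of that kind that are not singled out. The edge ending the round also requires $x_i\le c$ for all upper timers $i$.

In any round, the automaton can *observe* one entry $T_{ij}$. It resets $y$ at the first of the two events, and tests $y=k$ or $k<y<k+1$ at the second, for a guessed $k$.

### C. Audits

**Example 2.** Let timer 1 be upper with value $0.7$, and timer 2 lower with value $0.4$. Then $T_{12}=1$. The guards allow the next event of timer 1 to occur at $z=0.2$, which changes the entry to $-1$. Such a change can lower an entry but never raise one.

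This suggests detecting changes by a sum. An *audit* is a sequence of rounds in which every entry is observed once and the results are added. A *checkpoint* consists of an audit, one *sample round*, and a second audit.

After the first round, $\mathcal A_P$ follows a path of $P$ and performs one checkpoint at each position. It chooses the next instruction before the checkpoint starts.

- For $\mathit{read}(i,j)=k$, it observes $T_{ij}$ in the sample round and requires the result $k$.
- For $\mathit{set}(i)$, it performs two rounds after the checkpoint and releases $i$ between them.

It blocks unless the following two conditions hold.

- **(C1)** The two audits of a checkpoint have the same sum.
- **(C2)** The second audit of a checkpoint and the first audit of the next have the same sum over the entries that do not involve the released timer. If no timer is released, all entries are included.

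After a checkpoint at the accepting node, the edge ending the round may lead to $\mathit{goal}$.

**Lemma 4.** The goal automaton $\mathcal A_P$ has profile $(u,l,b+2)$ and constants at most $c$. It can be constructed in time polynomial in $n$, $c$ and $|P|$.

1. Every run reaching $\mathit{goal}$ determines an accepting execution of $P$, and takes at least one edge per instruction before reaching $\mathit{goal}$.
2. If $P$ has a faithful accepting execution, then $\mathit{goal}$ is reachable.

## V. Lower Bounds for Timed Automata

The reduced regions in $[0,c)^n$ can be arranged in a tree that a program traverses without a stack. This gives our main result.

**Theorem 5.** For every profile $(u,l,b)$ and every $c\ge1$ there is a goal automaton with profile $(u,l,b+2)$, constants at most $c$, and size polynomial in $n$ and $c$, in which $\mathit{goal}$ is reachable, but only after at least
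$$c^n\rho(u,l,b)\ \ge\ (c(m+1)/e)^n$$
edges.

Theorems 3 and 5 are thus stated in terms of the same count. They differ by three clocks, by $c$ versus $c+2$, and by the factor $|Q|$. For profiles with $b\ge2$, they place the worst-case threshold at $(c(m+1))^n$, up to $2^{O(n)}$ and factors polynomial in $|\mathcal A|$ and $c$.

For two-sided clocks the result is sharper. By Lemma 1(3), the shortest run to $\mathit{goal}$ has at least $e^{-2}$ times as many edges as there are regions of $n$ clocks. Adding a clock multiplies the number of regions by $O(nc)$. Hence the region bound is attained up to a factor polynomial in $n$ and $c$.

As the theorem concerns reachability, it applies however loops are closed in BMC. It also applies to any forward exploration that advances one edge at a time, whatever abstraction it uses, if that exploration must return a feasible path.

Dense and super-dense time are often regarded as interchangeable for reachability (see the discussion in [12]). Quantitatively, they are not. The first part of the next theorem is the digitization argument of [9].

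**Theorem 6.**

1. If $\mathit{goal}$ is reachable in a closed automaton with $n$ clocks in super-dense time, then it is reachable with at most $|Q|(c+2)^n$ edges.
2. For all $n$ and $c$ there is a closed automaton with $n+2$ clocks, constants at most $c$, and size polynomial in $n$ and $c$, in which a dense run reaches $\mathit{goal}$, but every such dense run takes at least $n!\,c^n$ edges.

## VI. The Logic $\mathrm{MITL}_{0,\infty}$

We use the strict super-dense semantics of [12], with locations labelled by sets of propositions. A run consists of points ordered first by step and then by time.

The formula $\varphi\,\mathbf U^s_{\bowtie k}\,\psi$ holds at a point if $\psi$ holds at a later point whose distance in time is $\bowtie k$, and $\varphi$ holds at all points strictly between. Its dual is $\mathbf R^s_{\bowtie k}$. The operators $\mathbf F^s$ and $\mathbf G^s$ are derived as usual, and the subscript $\ge0$ marks an untimed operator and is omitted.

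Formulas are in positive normal form, and $|\varphi|$ is the number of symbols. The model checking problem asks whether some non-zeno run of $\mathcal A$ satisfies $\varphi$. Thus $\varphi$ is the negation of the specification.

Let $\triangleleft\in\{<,\le\}$ and $\triangleright\in\{>,\ge\}$. The timed operators fall into two classes:

- $\mathbf U^s_{\triangleleft k}$ and $\mathbf R^s_{\triangleright k}$ are *upper*, for example the deadline $\mathbf F^s_{\le k}$;
- $\mathbf U^s_{\triangleright k}$ and $\mathbf R^s_{\triangleleft k}$ are *lower*, for example the minimum delay $\mathbf G^s_{<k}$.

**Theorem 7.** Let $\mathcal A$ have $b$ clocks, let $\varphi$ have $u$ upper and $l$ lower operators, and let all constants be at most $c$. Model checking reduces to the existence of a witness in an automaton whose threshold is at most
$$|\mathcal A|\cdot2^{O(|\varphi|+b)}\cdot(c(m+1))^{n+2}.$$
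It can be decided within this bound times a polynomial in $|\mathcal A|$ and $c$.

For the converse, we let the formula take over the task of the clocks $x_i$. For $u$ upper and $l$ lower timers, define
$$\varphi_{u,l,c}=\mathbf F^s\mathit{goal}\ \wedge\bigwedge_{i\text{ upper}}\mathbf G^s(\neg q_i\vee\mathbf F^s_{\le c}\,p_i)\ \wedge\bigwedge_{i\text{ lower}}\mathbf G^s(\neg q_i\vee\mathbf G^s_{<c}\neg p_i).$$

**Theorem 8.** For all $u,l,c$ there is an automaton with three clocks, constants at most $c$, and size polynomial in $n=u+l$ and $c$, with the following property. Some run satisfies $\varphi_{u,l,c}$, and every such run takes at least $c^n\rho(u,l,0)$ edges before reaching $\mathit{goal}$.

## VII. Running Time

Long witnesses do not by themselves exclude fast algorithms. For this we use two standard hypotheses [11]. The exponential time hypothesis (ETH) excludes time $2^{o(N)}$ for 3-SAT with $N$ variables. Its strong form (SETH) excludes time $2^{(1-\varepsilon)N}$ times a polynomial for CNF-SAT, for every $\varepsilon>0$.

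**Theorem 9.** Fix rationals $0\le\alpha\le1$ and $\beta\ge0$ with $\alpha+\beta>0$, and fix $\varepsilon>0$. Let $l=\lfloor n^\alpha/2\rfloor$, $u=n-l$ and $c=\lfloor n^\beta\rfloor$. Under SETH, neither of the following problems can be decided in time $(c(l+1))^{(1-\varepsilon)n}|\mathcal A|^{O(1)}$:

1. reachability for automata with profile $(u,l,2)$ and constants at most $c$;
2. model checking $\varphi_{u,l,c}$ on automata with three clocks and constants at most $c$.

Under ETH:

3. model checking cannot be done in time $2^{o(|\varphi|\log|\varphi|)}|\mathcal A|^{O(1)}$, even for automata without clocks and formulas with time bounds 0 and 1;
4. dense-time reachability for closed automata with $n$ clocks and constants at most 1 cannot be decided in time $2^{o(n\log n)}|\mathcal A|^{O(1)}$.

Theorems 3 and 7 solve problems 1 and 2 in time $(c(l+1))^{(1+o(1))n}|\mathcal A|^{O(1)}$. The exponent is therefore optimal under SETH. In super-dense time, problem 4 can be solved in time $3^n|\mathcal A|^{O(1)}$ by searching the integer valuations.

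## VIII. Conclusions

We have shown that the worst-case length of a shortest witness, for timed automata and for $\mathrm{MITL}_{0,\infty}$ model checking, is governed by the number of reduced regions. The factorial in the region construction is unavoidable in general. It shrinks to a single exponential when one direction of testing is used by only a bounded number of clocks or operators.

Two gaps remain. For profiles with one-sided clocks, our bounds may differ by a factor $2^{O(n)}$. Also, the automata in the lower bounds have size polynomial in $c$ rather than in $\log c$.

## Appendix

### A. Proof of Lemma 1

*Part 1.* Let $f(x)$ be the index of the block of $x$. Reduction merges only blocks whose members are pairwise incomparable. Hence it preserves the relative position of comparable pairs.

Now let $x$ and $x'$ be incomparable. After reduction, $x$ is in an earlier block than $x'$ iff $f(x)<f(x')$ and the blocks from $f(x)$ to $f(x')$ are not all pure. Equivalently, some $w$ comparable with $x$ satisfies
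$$f(x)\le f(w)\le f(x'),$$
with at least one strict inequality. This condition involves only comparable pairs.

*Part 2.* Let $k=\min(u,l)$. The numbers $|J_i|+1$ are:

- $1,\dots,b$ for the two-sided clocks;
- $b+t$ and $b+t+1$ for the $t$-th alternating pair, where $1\le t\le k$;
- $m+1$ for each of the remaining $n-m-k$ clocks.

Their product is
$$m!\cdot\frac{(m+1)!}{(b+1)!}\cdot(m+1)^{n-m-k}.$$
We have $(m+1)^m/m!=\prod_{j=1}^m(1+1/j)^j\le e^m$. The middle factor is the product of the $k$ largest numbers among $1,\dots,m+1$, and is therefore at least $((m+1)/e)^k$. Since $m+k\le n$, the first inequality follows.

Every digit vector is attained by some valuation. By Part 1, different digit vectors belong to different reduced regions. This gives the second inequality.

For the third, assume $l\le u$; the other case is symmetric. At most $m+1$ blocks contain the origin or a clock that is not upper. All other blocks are pure upper, and no two of them are consecutive. A reduced order thus has at most $2m+2$ blocks, and it is determined by the block index of each clock.

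*Part 3.* Write $\rho_j=\rho(0,0,j)$. Counting the orders whose last block is a single clock gives $\rho_j\ge j\rho_{j-1}$. A clock outside $[0,c)$ is either equal to $c$ or above $c$. So the number of regions is
$$\sum_k\binom nk2^kc^{n-k}\rho_{n-k}\ \le\ c^n\rho_n\sum_k\frac{2^k}{k!}\ \le\ e^2c^n\rho_n.\qquad\blacksquare$$

### B. Proofs of Lemma 2 and Theorem 3

*Lemma 2.* Decreasing upper clocks and increasing lower clocks yields a state that simulates the original one, with the same delays.

Let $\nu$ be a valuation. In each maximal sequence of pure upper blocks, move all fractional parts to the smallest one in the sequence. In each maximal sequence of pure lower blocks, move them to the largest. Call the result $\nu^+$. Making the opposite choices gives $\nu^-$.

Then $\nu^+$ simulates $\nu$, and $\nu$ simulates $\nu^-$. Both $\nu^+$ and $\nu^-$ lie in the reduction of the region of $\nu$, and they satisfy the same constraints as $\nu$. Since region equivalence is a bisimulation, $\nu$ and any valuation in that reduced region simulate each other. The lemma follows by transitivity. ∎

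*Theorem 3.* Add a lower clock $t$. Give each accepting edge a copy that requires $t\ge1$ and resets $t$, and let only the copies be accepting. Every run with infinitely many accepting edges is now non-zeno, and every original witness lifts to such a run.

Define a graph whose nodes are pairs of a location and a reduced region. Whenever a delay followed by an edge $a$ leads from $(q,r)$ to $(q',r')$ in the region graph, and $r$ is reduced, add an arc labelled $a$ from $(q,r)$ to $q'$ paired with the reduction of $r'$.

Every path from the initial node is the edge sequence of a run. Indeed, by Lemma 2 we can extend the run step by step so that its current state simulates the states of the current node. Conversely, every run gives a path, by maintaining the simulation in the other direction.

Thus a witness exists iff a cycle with an accepting arc is reachable. Choose the cycle simple, and choose a shortest path to it. Together they have at most as many arcs as the graph has nodes, which is at most $|Q|(c+2)^{n+1}\rho(u,l+1,b)$. Lemma 1(2) gives the second bound.

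A region has $O(nc)$ time successors. So the arcs leaving a node can be listed in time polynomial in $|\mathcal A|$ and $c$, and a graph search decides the problem. ∎

### C. Proof of Lemma 4

A location stores the current and previous arcs of $P$, the position within a checkpoint, three event counts, the state of one observation, and a constant number of sums. Each sum has absolute value $O(n^2c)$. This gives the size bound, and the profile is clear from the guards.

*Part 1.* Consider a run reaching $\mathit{goal}$. We first show that every timer has exactly one event in each round. This is enforced directly in the first round and for a timer that is singled out. For the others:

- A lower or two-sided timer has at most one event, since two events in a round are less than $c$ apart.
- An upper timer has at least one event, since otherwise its clock exceeds $c$ at the end of the round.

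The counts then force exactly one event for each timer. Hence the values $v_i$ are well defined and the observations are correct.

Unless a timer is released, its value cannot increase if it is upper, cannot decrease if it is lower, and cannot change if it is two-sided. For a visible pair $(i,j)$, it follows that $T_{ij}$ is non-increasing from round to round, except when $i$ or $j$ is released.

Let $v$ be the valuation in the sample round of a checkpoint. Each entry observed in the first audit is at least the corresponding entry of $T(v)$. Each entry observed in the second audit is at most that entry. By (C1), both audits therefore observe exactly $T(v)$.

Let $v'$ be the valuation in the next sample round. The entries not involving a released timer satisfy $T_{ij}(v')\le T_{ij}(v)$. By (C2) their sums agree, so all these inequalities are equalities.

Reads are checked in the sample rounds. The sample valuations thus form an accepting execution, and each instruction takes at least one round.

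*Part 2.* Given a faithful execution, let the event of each timer $i$ occur when $z=v_i$, changing this value only when $i$ is released. Simultaneous events are taken one after another without delay. Except across a release, consecutive events of a timer are exactly $c$ apart, so all guards hold. The table is constant between releases, and a release changes only entries involving the released timer. Hence (C1) and (C2) hold. ∎

### D. Proof of Theorem 5

We arrange the reduced regions in $[0,c)^n$ in a tree whose root is the region of the zero valuation.

**The tree.** Let $r$ be any other reduced region, and let $B$ be its last block. The *type* of a block is pure upper, pure lower or mixed. Define a set $Z$ of timers by the first case that applies.

1. If $B$ is also the first block, $Z$ consists of the highest-numbered timer with non-zero value.
2. If some timer can be removed from $B$ leaving a non-empty block of the same type, $Z$ consists of the highest-numbered such timer.
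3. Otherwise, $Z=B$.

In case 3, $B$ is a singleton or consists of one upper and one lower timer. So $|Z|\le2$ in all cases.

The *parent* of $r$ is obtained by giving the timers in $Z$ the value zero. It is reduced, because the last block either disappears or keeps its type, and the first block is always mixed. It has fewer non-zero timers than $r$, so we obtain a tree.

The *label* of $r$ consists of $Z$, the integer parts of its timers, and a bit telling whether case 3 applies. There are $O(n^2c^2)$ labels, and we fix a linear order on them. A region is determined by its parent and its label: the timers of $Z$ form a new last block in case 3, and join the parent's last block otherwise.

A label $\lambda$ is *available* at $r$ if its timers have value zero in $r$, and placing them as $\lambda$ prescribes gives a reduced region with label $\lambda$. The available labels correspond bijectively to the children of $r$.

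The proof of Lemma 1(1) expresses the order of the blocks through table entries and one quantifier over timers. The last block, its type, the label of the current region and the availability of a label are all defined from this order and the integer parts, with a bounded number of further quantifiers. Hence they can be computed by reads, using a constant number of variables.

**Moves.** The program has two kinds of moves.

To move *up*, it computes the label of the current region, applies $\mathit{set}$ to the timers of $Z$, and checks that they now have value zero. The entries not involving $Z$ are unchanged. An entry involving a timer of value zero is determined by the entries involving the origin. The new table is therefore that of the parent.

To move *down* from $r$ along an available label $\lambda$, it applies $\mathit{set}$ to the timers of $\lambda$, and checks that the new reduced region $r'$ has label $\lambda$. The tables of $r$ and of the parent of $r'$ agree on the entries not involving these timers, and these timers are zero in both. So the parent of $r'$ is $r$, and $r'$ is the child with label $\lambda$.

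**Traversal.** The program sets all timers and checks that they are zero. It keeps a variable $\lambda$, initially below all labels, and repeats the following.

- If some available label exceeds $\lambda$, it moves down along the least such label and resets $\lambda$ to its initial value.
- Otherwise, if the current region is the root, it accepts.
- Otherwise, it stores the label of the current region in $\lambda$ and moves up.

Every accepting execution performs a depth-first traversal of the whole tree, and so has at least $c^n\rho(u,l,b)$ instructions.

A faithful accepting execution exists. Keep a valuation whose region is exactly the current reduced region. A timer joining the last block receives the fractional part of that block. A new last block receives any larger fractional part below 1. Moving up sets values to zero.

The theorem now follows from Lemma 4 and Lemma 1(2). ∎

### E. Proof of Theorem 6

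*Part 1.* Round the time of every edge down to an integer. This preserves the order of the edges and all constraints $t'-t\le k$ and $t'-t\ge k$ with integer $k$. Guards are conjunctions of such constraints. So are invariants, which need only be checked on entering and leaving a location.

All clock values at edges are now integers, and values above $c$ are equivalent. Removing the part of the run between repeated states leaves at most $|Q|(c+2)^n$ edges.

*Part 2.* Take $n$ two-sided timers, so that $r_i=ci$. The following program counts through all digit vectors. It sets all timers and checks that all digits are zero. While some digit is not maximal, it does the following:

1. It finds the last non-maximal digit $d_i$ and stores its value.
2. It sets the timers $i,\dots,n$.
3. It checks that $d_i$ has increased by one and that all later digits are zero.

It accepts when all digits are maximal. The digits before $d_i$ depend only on entries among the timers $0,\dots,i-1$, so they do not change. Every accepting execution therefore passes through all $n!\,c^n$ digit vectors. There is also a faithful accepting execution in which all valuations are generic.

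We make $\mathcal A_P$ closed as follows.

- Drop the guards $z<c$ on events. In a dense run they are implied, because the edge ending the round comes strictly later.
- Drop the observation outcomes $y=k$.
- Replace each test $k<y<k+1$ by two additional edges. One has guard $y\ge k$ and lies between the two observed events. The other has guard $y\le k+1$ and lies between the second event and the end of the round.

In a dense run, these two edges enforce the strict test. So Lemma 4(1) holds for dense runs.

For a generic faithful execution, the events in each round occur at distinct times, and the additional edges can be placed at unused times. This gives a dense run to $\mathit{goal}$. ∎

### F. Proof of Theorem 7

We use the following result of [12, Sections IV-B and V, Lemmas 2–5]. For $\mathcal A$ and $\varphi$ there is a symbolic transition system whose variables are the location and clocks of $\mathcal A$, $O(|\varphi|)$ Booleans, and at most one clock per timed operator. It has $O(|\varphi|)$ fairness conditions. Each step lets some time $\delta\ge0$ pass and resets some clocks. Consider its fair non-zeno runs in which the variable for $\varphi$ is initially true. They project to runs of $\mathcal A$ satisfying $\varphi$, and one exists whenever $\mathcal A$ has such a run.

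In that construction, $\mathbf U^s_{\triangleleft k}$ is expressed by $\mathbf F^s_{\triangleleft k}$ and an untimed until, and $\mathbf R^s_{\triangleleft k}$ is treated dually. The clock of each remaining operator is compared with a constant only inside one timing condition:

| Operator | Condition consists of | Condition occurs | Kind of clock |
|---|---|---|---|
| $\mathbf F^s_{\triangleleft k}$ | upper bounds | positively | upper |
| $\mathbf R^s_{\triangleright k}$ | lower bounds | negatively | upper |
| $\mathbf U^s_{\triangleright k}$ | lower bounds | positively | lower |
| $\mathbf G^s_{\triangleleft k}$ | upper bounds | negatively | lower |

We turn the transition system into a timed automaton. The Booleans and a counter for the fairness conditions are stored in the locations. One additional two-sided clock measures $\delta$. The encoding of $\mathbf G^s_{\triangleleft k}$ starts its clock above $k$; we represent this by a bit that makes the clock's lower-bound tests succeed until its first reset. Conditions referring to the next step are replaced by Booleans that are verified in that step.

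Put the transition formula in negation normal form. For each edge of $\mathcal A$ or delay step, enumerate the values of the Booleans, the resets, and the sets of clock literals that suffice to satisfy the formula. Each choice becomes two consecutive edges. The first is taken without delay and tests the literals about the start of the step. The second tests those about its end and performs the resets.

The resulting automaton has size $|\mathcal A|2^{O(|\varphi|)}$ and profile $(u,l,b+1)$. Theorem 3 gives both claims. ∎

### G. Proof of Theorem 8

Take $b=0$ and modify $\mathcal A_P$ as follows. Remove the clocks $x_i$ and all guards on them. An event of timer $i$ becomes a visit to a location labelled $p_i$. The location is also labelled $q_i$, unless $i$ is released after this round. A third clock $w$ is reset on entry, and the invariant $w\le0$ makes the visit a single point of the run. The location $\mathit{goal}$ is labelled $\mathit{goal}$ and $p_i$ for all upper $i$.

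Consider a run satisfying $\varphi_{u,l,c}$. We show by induction on the rounds that every timer has exactly one event per round. This is enforced directly in the first round and for a timer that is singled out. For the others:

- An event of a lower timer is labelled $q_i$, which excludes a second event in the same round.
- An upper timer had exactly one event in the previous round, labelled $q_i$. Its deadline falls strictly before the end of the current round, and $\mathit{goal}$ is entered only at the end of a round. So it has an event in the current round.

The counts again force exactly one event each. The formula also gives the same monotonicity of values as the guards did. The rest of the proof of Lemma 4(1) applies unchanged.

Conversely, the run built from a faithful accepting execution satisfies $\varphi_{u,l,c}$. The deadlines from the last round are met by the labels of $\mathit{goal}$.

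Thus Lemma 4 holds for the modified automaton, with "satisfies $\varphi_{u,l,c}$" in place of "reaches $\mathit{goal}$". Applying it to the program of Appendix D proves the theorem. ∎

### H. Proof of Theorem 9

Digit $d_i$ can hold $\lfloor\log_2r_i\rfloor$ arbitrary bits. By Lemma 1(2), the digits together hold at least
$$n\log_2\frac{c(m+1)}{2e}$$
bits.

Given a CNF formula with at most this many variables, assign each variable to one of these bits. Let $P$ set all timers and then check the clauses one by one, recomputing a digit whenever one of its bits is needed.

The table is constant after the initial $\mathit{set}$ instructions. So an accepting execution yields a satisfying assignment. Conversely, a satisfying assignment yields a faithful accepting execution in which all valuations are generic. The size of $P$ is polynomial in $n$, $c$ and the size of the CNF formula.

*Parts 1 and 2.* Here the timers have profile $(u,l,0)$, so $m=l$. The number of available bits is $(\alpha+\beta)n\log_2n-O(n)$. For $N$ variables, choose the least $n$ for which this is sufficient. Then
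$$(c(l+1))^n=2^{(1+o(1))N}.$$
By Lemma 4 and Appendix G, an algorithm for either problem with the stated running time would contradict SETH.

*Part 3.* Take $\alpha=1$ and $\beta=0$, so that $c=1$ and $n\log n=O(N)$. We remove the three clocks from the automaton of Appendix G.

The events of timer $0$ also become visits to locations, labelled $p_0$ and, except for the last one, $q_0$. The first round starts with such an event, and the last such event is followed directly by $\mathit{goal}$. All event locations are labelled $\mathit{ev}$, and no two of them are adjacent. We add to the formula the conjuncts
$$\mathbf G^s\big(\neg q_0\vee(\mathbf F^s_{\le1}p_0\wedge\mathbf G^s_{<1}\neg p_0)\big)
\quad\text{and}\quad
\mathbf G^s\big(\neg\mathit{ev}\vee(\mathbf F^s_{\le0}\neg\mathit{ev}\wedge\mathbf G^s_{\le0}\neg\mathit{ev})\big).$$

The first makes every round last exactly one time unit. The second makes events instantaneous and places different events at different times. All values are then distinct and lie in $(0,1)$. Each table entry is therefore determined by the order of two events, and can be observed without a clock.

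Generic faithful executions still give satisfying runs. The formula has size $O(n)$, so the stated running time would solve 3-SAT in time $2^{o(N)}$.

*Part 4.* Use $n$ two-sided timers with $c=1$, where $n$ is least such that the digits hold $N$ bits. Apply the closed automaton of Appendix E to $P$. It has $n+2$ clocks, and a dense run reaches $\mathit{goal}$ iff the CNF formula is satisfiable. Again $n\log n=O(N)$, so the stated running time would contradict ETH. ∎
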